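# On the Optimal Residual Bound for Lipschitz Maps with an Approximate Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lieder's estimate for the Halpern iteration bounds the residual of a nonexpansive map in a Hilbert space by the distance to a fixed point. We extend it to maps with any known Lipschitz constant $L>0$, and we replace the fixed point by an arbitrary point. The new iteration uses a number of evaluations that is fixed in advance. If some point within distance $R>0$ of the start has residual at most $\delta\ge0$, the resulting bound is, in infinite dimension, the exact minimax value over all deterministic methods. It is given by a weighted Chebyshev problem on a circle, which has a closed-form solution for $L=1$.

**Key words:** Halpern iteration, approximate fixed points, Lipschitz maps, oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $x_0\in H$, and $T:H\to H$ is $L$-Lipschitz for some $L>0$. For $L=1$, Lieder [7] showed that the Halpern iteration [3]

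$$x_{k+1}=\tfrac{1}{k+2}x_0+\tfrac{k+1}{k+2}Tx_k \tag{1}$$

satisfies

$$\|x_k-Tx_k\|\le \frac{2\|x_0-x_*\|}{k+1}\qquad\text{whenever } x_*=Tx_*. \tag{2}$$

This sharpened a bound of Sabach and Shtern [12], and an equivalent result is due to Kim [6]. Park and Ryu [10] proved that no deterministic method improves the constant in (2), and they found the exact optimal constant for $L<1$. Other methods attaining (2) are studied in [13, 14], and higher derivatives do not help [4]. Optimal Halpern coefficients for Lipschitz maps in normed spaces are given in [1].

The bound (2) says nothing if there is no fixed point, and little if all fixed points are far away. For nonexpansive maps without fixed points, Park and Ryu [11] compare the residual with the infimal displacement vector and obtain rates that are optimal up to constant or logarithmic factors.

Here we assume only that some $z$ satisfies $\|x_0-z\|\le R$ and $\|z-Tz\|\le\delta$. We determine the smallest residual that a deterministic method can guarantee with $N$ evaluations in infinite dimension, for all $N\ge1$, $L,R>0$ and $\delta\ge0$. The exact results of [7, 10] are the case $\delta=0$, $L\le1$. The worst maps turn out to be affine, so the answer is a polynomial extremal problem. For $L=1$ and $\delta=0$ such a description appears in [5].

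We borrow three techniques. Evaluating at running averages of an auxiliary sequence comes from convex optimization [2, 9]. The auxiliary sequence is driven by rank-one least-squares updates, as in the Kalman filter. The passage from Krylov methods to arbitrary methods is the resisting oracle of [8, 10].

## 2 Main Result

Fix $N\ge1$, and put $n:=N+1$ and $\ell:=1-L^2$. For $\kappa>0$ define

$$\sigma(\kappa):=\max\Big\{P(1)\ :\ P\in\mathbb R[\lambda],\ \deg P\le N,\ \big(\kappa^2+|1-\lambda|^2\big)|P(\lambda)|^2\le\kappa^2\ \text{ for }|\lambda|=L\Big\}. \tag{3}$$

If $L\ne1$, every $\kappa>0$ is called *admissible*. If $L=1$, the admissible values are $\kappa=2\tan\phi$ with $0<\phi<\pi/(2n)$.

**Theorem 2.1.** *Let $\kappa$ be admissible. The iteration (12) below, whose coefficients depend only on $L$, $N$ and $\kappa$, computes $x_N$ from $N$ evaluations of $T$. For every $L$-Lipschitz map $T:H\to H$ it satisfies*

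$$\sigma(\kappa)^2\,\|x_N-Tx_N\|^2\le\|z-Tz\|^2+\kappa^2\|x_0-z\|^2\qquad\forall z\in H. \tag{4}$$

*For $L=1$ and $0<\phi<\pi/(2n)$ this reads*

$$\|x_N-Tx_N\|^2\le\frac{\|z-Tz\|^2+4\tan^2\phi\,\|x_0-z\|^2}{\sin^2((N+1)\phi)}\qquad\forall z\in H. \tag{5}$$

**Remark 2.1.** No fixed point is assumed. If there is one, then $z=x_*$ and $\phi\to0$ turn (5) into (2), and the iteration tends to (1); see Remark 2.2. Theorem 3.1 shows that (4) is optimal for every pair $(R,\delta)$. Example 3.2 shows that (1) is not.

**The coefficients.** Choose $t>0$ and set

$$(u_{-1},v_{-1},p_{-1},q_{-1}):=(\kappa,0,1,t).$$

Given $\tau=\tau_k>0$, put $\rho=\rho_k:=\sqrt{(1+\tau^2)(1+L^2\tau^2)+\kappa^2\tau^2}$. Define $u_k,v_k,p_k,q_k$ by the left column of

$$\begin{aligned}
\rho u_k&=(1+\tau^2)u_{k-1}-\tfrac{\kappa^2\tau}{L}v_{k-1}, &\quad \rho u_{k-1}&=(1+L^2\tau^2)u_k+\kappa^2\tau v_k,\\
\rho v_k&=\tau u_{k-1}+\tfrac{1+L^2\tau^2}{L}v_{k-1}, & \rho v_{k-1}&=-L\tau u_k+L(1+\tau^2)v_k,\\
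\rho p_k&=(1+L^2\tau^2)p_{k-1}-L\tau q_{k-1}, & \rho p_{k-1}&=(1+\tau^2)p_k+\tau q_k,\\
\rho q_k&=\kappa^2\tau p_{k-1}+L(1+\tau^2)q_{k-1}, & \rho q_{k-1}&=-\tfrac{\kappa^2\tau}{L}p_k+\tfrac{1+L^2\tau^2}{L}q_k.
\end{aligned}\tag{6}$$

The right column is the inverse of the left one. With

$$A_k:=q_ku_k-\kappa^2p_kv_k,\qquad B_k:=L^2q_ku_k-\kappa^2p_kv_k,$$

the numbers $\tau_k>0$ are determined by

$$Lt\Big(\tau_0-\frac1{\tau_0}\Big)=\ell,\qquad \tau_{k+1}=\frac{\tau_kB_k}{LA_k}. \tag{7}$$

**Lemma 2.1.** *For admissible $\kappa$ there is $t>0$ such that $\tau_k,u_k,v_k,q_k,A_k,B_k$ are defined and positive for $0\le k\le N$, $p_k>0$ for $k<N$, and $p_N=0$. With $C:=L\kappa t\tau_0$ we have, for $0\le k\le N$,*

$$p_ku_k+q_kv_k=\kappa,\qquad C=L\rho_k(v_kq_{k-1}-v_{k-1}q_k)=\tau_kB_k+\ell q_kv_k=\frac{A_k}{\tau_k}+\ell p_ku_k. \tag{8}$$

*If $L=1$, then $\tau_k=1$ and $v_N=\sin n\phi$.*

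The proof is in Section 5. Fix such a $t$. Starting from $a_{-1}:=1+\kappa^2$ and $b_{-1}:=1$, and writing $d_k:=a_kb_k-1$, define

$$d_k':=\frac{d_{k-1}}{1+L^2\tau_k^2b_{k-1}},\qquad \nu_k:=\tau_k^2d_k',\qquad a_k:=a_{k-1}-L^2\nu_k,\qquad b_k:=b_{k-1}+\nu_k .$$

Then

$$d_k'=a_kb_{k-1}-1,\qquad d_k=d_k'(1+\tau_k^2a_k),\qquad a_k+L^2b_k=1+\kappa^2+L^2 .$$

By induction, all these numbers are positive. The same relations give $(1+\tau_k^2a_k)(1+L^2\tau_k^2b_{k-1})=\rho_k^2$, and hence

$$1+\tau_k^2a_k=\frac{d_k}{d_k'}=\rho_k\sqrt{\frac{d_k}{d_{k-1}}},\qquad 1+L^2\tau_k^2b_{k-1}=\frac{d_{k-1}}{d_k'}=\rho_k\sqrt{\frac{d_{k-1}}{d_k}}. \tag{9}$$

Finally put

$$\Omega_k:=\kappa-\sqrt{d_k}\,p_k,\qquad \omega_k:=\Omega_k-\Omega_{k-1}, \tag{10}$$

so that $\Omega_{-1}=0$ and $\Omega_N=\kappa$.

**Lemma 2.2.** *The ratios $\theta_k:=\omega_k/\nu_k$ satisfy $0<\theta_0<\dots<\theta_N$.*

*Proof.* In $\omega_k=\sqrt{d_{k-1}}p_{k-1}-\sqrt{d_k}p_k$, eliminate either $p_k$ or $p_{k-1}$ by (6), and use (9). This gives

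$$\theta_k=\frac{Lq_{k-1}/\tau_k+L^2(b_{k-1}-1)p_{k-1}}{\sqrt{d_{k-1}}}=\frac{q_k/\tau_k-(a_k-1)p_k}{\sqrt{d_k}}. \tag{11}$$

The first form is positive. Now subtract the second form of $\theta_k$ from the first form of $\theta_{k+1}$. By (7), (8) and $L^2A_k-B_k=\ell\kappa^2p_kv_k$, we obtain for $k<N$

$$\sqrt{d_k}\,(\theta_{k+1}-\theta_k)=\kappa^2p_k+\Big(\frac L{\tau_{k+1}}-\frac1{\tau_k}\Big)q_k=\kappa^2p_k\,\frac{\tau_kB_k+\ell q_kv_k}{\tau_kB_k}=\frac{\kappa^2Cp_k}{\tau_kB_k}>0.\qquad\square$$

**The iteration.** Set $\hat z_{-1}=\hat y_{-1}:=x_0$ and $w_{-1}:=0$. For $k=0,\dots,N$ compute

$$\begin{aligned}
\xi_k&=\hat z_{k-1}-\frac{w_{k-1}}{L\tau_k}, &&\text{(12a)}\\
x_k&=(\Omega_{k-1}x_{k-1}+\omega_k\xi_k)/\Omega_k, &&\text{(12b)}\\
\eta_k&=(\Omega_kTx_k-\Omega_{k-1}Tx_{k-1})/\omega_k, &&\text{(12c)}\\
w_k&=\frac{\tau_k}{1+\tau_k^2a_k}\big(\hat y_{k-1}+L\tau_kw_{k-1}-\eta_k\big), &&\text{(12d)}\\
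\hat z_k&=\hat z_{k-1}+L\tau_kb_{k-1}w_{k-1}-\tau_kw_k, &&\text{(12e)}\\
\hat y_k&=\hat y_{k-1}+L\tau_kw_{k-1}-\tau_ka_kw_k. &&\text{(12f)}
\end{aligned}$$

Terms with the factor $\Omega_{-1}=0$ are omitted. For $k=N$, the lines (12c)–(12f) are needed only in the analysis.

With $m_k:=\sqrt{d_k}\,w_k$, the relations (9), (12a) and (12d)–(12f) yield

$$\begin{aligned}
\sqrt{d_{k-1}}\,(\hat z_{k-1}-\xi_k)&=\frac{m_{k-1}}{L\tau_k}, &\quad \sqrt{d_k}\,(\xi_k-\hat z_k)&=\tau_km_k-\frac{\rho_k}{L\tau_k}m_{k-1},\\
\sqrt{d_{k-1}}\,(\hat y_{k-1}-\eta_k)&=\frac{\rho_k}{\tau_k}m_k-L\tau_km_{k-1}, & \sqrt{d_k}\,(\hat y_k-\eta_k)&=\frac{m_k}{\tau_k}.
\end{aligned}\tag{13}$$

In general $\eta_k\neq T\xi_k$. The next lemma shows that the pairs $(\xi_k,\eta_k)$ still obey the Lipschitz inequality on average.

**Lemma 2.3.** *Let $\omega_k>0$ be arbitrary weights with partial sums $\Omega_k$, and let (12b) and (12c) hold. For $z\in H$ put $I_k:=L^2\|\xi_k-z\|^2-\|\eta_k-Tz\|^2$. Then $\sum_{j=0}^k\omega_jI_j\ge0$ for every $k$.*

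*Proof.* Let $J(x,y):=L^2\|x-y\|^2-\|Tx-Ty\|^2\ge0$. The point $x_k$ is a convex combination of $x_{k-1}$ and $\xi_k$, and $Tx_k$ is the same combination of $Tx_{k-1}$ and $\eta_k$. Expanding the squared norms of both combinations gives

$$\omega_kI_k=\Omega_kJ(x_k,z)-\Omega_{k-1}J(x_{k-1},z)+\frac{\Omega_k\Omega_{k-1}}{\omega_k}J(x_k,x_{k-1}).$$

Summation over $k$ finishes the proof. $\square$

For $\omega_k\equiv1$ the last coefficient is $k(k+1)$, the weight used in [7].

**Proof of Theorem 2.1 based on a weighted sum.** We prove (4) with $v_N$ in place of $\sigma(\kappa)$. The equality $v_N=\sigma(\kappa)$ is Proposition 3.1 below.

*Step 1: an identity.* Write $Q_{a,b}(f,f'):=a\|f\|^2-2\langle f,f'\rangle+b\|f'\|^2$ and

$$V_k:=Q_{a_k,b_k}(z-\hat z_k,\,Tz-\hat y_k)+d_k\|w_k\|^2 .$$

Then $V_{-1}$ is the right-hand side of (4). Since $a_N,d_N>0$, we also have $V_N\ge\|m_N\|^2$. We claim that

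$$V_{k-1}-V_k=\nu_kI_k. \tag{14}$$

Let $Q:=Q_{a_k,b_{k-1}}$, whose determinant is $d_k'$. For all $f,f',w\in H$,

$$\begin{aligned}
Q(f-b_{k-1}w,\,f'-w)&=Q(f,f')-2d_k'\langle f,w\rangle+b_{k-1}d_k'\|w\|^2,\\
Q(f-w,\,f'-a_kw)&=Q(f,f')-2d_k'\langle f',w\rangle+a_kd_k'\|w\|^2 .
\end{aligned}$$

Apply the first line to $(f,f',w)=(z-\hat z_{k-1},\,Tz-\hat y_{k-1},\,L\tau_kw_{k-1})$. Apply the second to $(f,f',w)=(z-\hat z_k,\,Tz-\hat y_k,\,\tau_kw_k)$. By (12e) and (12f), the two left-hand sides are the same number $V'$.

To the first equation add

$$\nu_kL^2\|z-\xi_k\|^2=\nu_kL^2\|f+w_{k-1}/(L\tau_k)\|^2,$$

and to the second add

$$\nu_k\|Tz-\eta_k\|^2=\nu_k\|f'+w_k/\tau_k\|^2.$$

Because $\nu_k=\tau_k^2d_k'$, the inner products with $w_{k-1}$ and $w_k$ cancel. By (9) we are left with

$$V'+\nu_kL^2\|z-\xi_k\|^2=V_{k-1},\qquad V'+\nu_k\|Tz-\eta_k\|^2=V_k .$$

This proves (14). Neither (12b) nor (12c) was used.

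*Step 2: the weighted sum.* Let $S_k:=\sum_{j\le k}\omega_jI_j$. Summation by parts and Lemmas 2.2 and 2.3 give

$$V_{-1}-V_N=\sum_{k=0}^N\frac{\omega_kI_k}{\theta_k}=\frac{S_N}{\theta_N}+\sum_{k=0}^{N-1}\Big(\frac1{\theta_k}-\frac1{\theta_{k+1}}\Big)S_k\ge0 .$$

Hence $\|m_N\|^2\le V_{-1}$.

*Step 3: $m_N$ is a multiple of the residual.* Put $h_k:=\xi_k-\eta_k$ and $\hat s_k:=\hat z_k-\hat y_k$. By (13) and (6), both

$$p_k\sqrt{d_k}\,(h_k-\hat s_k)+q_km_k\qquad\text{and}\qquad p_{k-1}\sqrt{d_{k-1}}\,(h_k-\hat s_{k-1})+q_{k-1}m_{k-1}$$

equal $\frac{\rho_k}{\tau_k}\big(p_{k-1}m_k-\frac1Lp_km_{k-1}\big)$. Therefore $q_km_k-p_k\sqrt{d_k}\,\hat s_k$ changes by $\omega_kh_k$ in step $k$. This vector vanishes for $k=-1$, and $p_N=0$. Using (12b) and (12c),

$$q_Nm_N=\sum_{k=0}^N\omega_kh_k=\Omega_N(x_N-Tx_N).$$

Since $\Omega_N=\kappa=q_Nv_N$, we conclude that $m_N=v_N(x_N-Tx_N)$. Together with Step 2, this is the claim. $\square$

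**Remark 2.2.** Let $L=1$ and $\phi\to0$. Then $a_k$, $b_k$ and $d_k/\kappa^2$ tend to $1$, and $\omega_k/\kappa\to1/n$ by (18) below. In the limit $\hat z_k=\hat y_k$, and so $\xi_{k+1}=\eta_k$. Summing this relation gives $(k+2)x_{k+1}=x_0+(k+1)Tx_k$, which is (1).

Lemma 2.3 also strengthens (2) for the unchanged iteration.

**Proposition 2.1.** *If $L=1$, the iterates (1) satisfy, for all $k\ge0$ and all $z\in H$,*

$$\|x_k-Tx_k\|\le\|z-Tz\|+\frac{2\|x_0-z\|}{k+1}.$$

*Proof.* Take $\omega_k\equiv1$ and define $\xi_k,\eta_k$ by (12b) and (12c). Then (1) gives $\eta_k=\xi_{k+1}$. Put $R:=\|x_0-z\|$, $\delta:=\|z-Tz\|$ and $\epsilon_k:=\|\xi_{k+1}-Tz\|$.

Lemma 2.3 and $\|\xi_{j+1}-z\|\le\epsilon_j+\delta$ imply

$$\epsilon_k^2\le R^2+\sum_{j<k}(2\delta\epsilon_j+\delta^2).$$

By induction, $\epsilon_k\le R+k\delta$. Finally, $(k+1)(x_k-Tx_k)=x_0-\xi_{k+1}$, and this vector has norm at most $R+\delta+\epsilon_k$. $\square$

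## 3 Tightness and choice of the parameter

Without loss of generality, $x_0=0$ in this section. For an affine map $Tx=Sx-g$, write

$$\mathcal K_k:=\operatorname{span}(g,Sg,\dots,S^{k-1}g),\qquad \mathcal K_0:=\{0\}.$$

The residuals of points in $\mathcal K_N$ are the vectors $P(S)g$ with $\deg P\le N$ and $P(1)=1$.

**Example 3.1.** Let $\kappa$ be admissible. We construct $Tx=Sx-g$ on $\mathbb R^{n}$, with $S/L$ orthogonal, and a point $z$ such that

$$\|z-Tz\|^2+\kappa^2\|z\|^2=\kappa,\qquad \|x-Tx\|^2\ge\kappa/v_N^2\quad\forall x\in\mathcal K_N. \tag{15}$$

By (8), the sequence $v_k/q_k$ is strictly increasing. With the unit vectors $e_0,\dots,e_N$, set $m_{-1}:=0$ and

$$m_k:=q_k\sum_{j=0}^k\sqrt{\frac{v_j}{q_j}-\frac{v_{j-1}}{q_{j-1}}}\;e_j .$$

Then $\langle m_j,m_k\rangle=v_jq_k$ for $-1\le j\le k\le N$.

Put $w_k:=m_k/\sqrt{d_k}$. Define $\xi_k,\eta_k,\hat z_k,\hat y_k$ by (12a) and (12d)–(12f), where (12d) is now solved for $\eta_k$. Let $\xi_{N+1}:=\hat z_N$ and $\eta_{N+1}:=\hat y_N$. For a sequence $f$ write

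$$X_k(f):=\Big(\tau_k+\frac1{L\tau_{k+1}}\Big)f_k-\frac{\rho_k}{L\tau_k}f_{k-1},\qquad Y_k(f):=\frac{\rho_{k+1}}{\tau_{k+1}}f_{k+1}-\Big(L\tau_{k+1}+\frac1{\tau_k}\Big)f_k,$$

where for $k=N$ all terms containing $\tau_{N+1}$ are deleted. By (13),

$$\sqrt{d_k}\,(\xi_k-\xi_{k+1})=X_k(m),\qquad\sqrt{d_k}\,(\eta_k-\eta_{k+1})=Y_k(m)\qquad(0\le k\le N).$$

For $k<N$, the relations (6) give

$$X_k(v)=Y_k(v)=u_k+\Big(\frac1{L\tau_{k+1}}-\frac1{\tau_k}\Big)v_k,\qquad L^2X_k(q)=Y_k(q)=\kappa^2p_k+\Big(\frac L{\tau_{k+1}}-\frac1{\tau_k}\Big)q_k .$$

For $k=N$, they give $X_N(v)=u_N-v_N/\tau_N$ and, as $p_N=0$, $L^2X_N(q)=Y_N(q)=-q_N/\tau_N$.

We next compare Gram matrices. For $j<k$,

$$\langle Y_j(m),Y_k(m)\rangle=Y_j(v)Y_k(q)=L^2X_j(v)X_k(q)=L^2\langle X_j(m),X_k(m)\rangle .$$

For the diagonal entries we use a consequence of (8):

$$\|\alpha m_i-\beta m_{i-1}\|^2=(\alpha v_i-\beta v_{i-1})(\alpha q_i-\beta q_{i-1})+\frac{\alpha\beta C}{L\rho_i}.$$

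For $k<N$, it shows that both $\|Y_k(m)\|^2$ and $L^2\|X_k(m)\|^2$ equal

$$Y_k(v)Y_k(q)+C\Big(1+\frac1{L\tau_k\tau_{k+1}}\Big).$$

For $k=N$, we have $C=q_Nu_N/\tau_N$ by (8), and so

$$L^2\|X_N(m)\|^2=-\Big(u_N-\frac{v_N}{\tau_N}\Big)\frac{q_N}{\tau_N}+C=\frac{v_Nq_N}{\tau_N^2}=\|Y_N(m)\|^2 .$$

The vectors $X_0(m),\dots,X_k(m)$ form a basis of $\operatorname{span}(e_0,\dots,e_k)$. Hence $SX_k(m):=Y_k(m)$ defines a linear map $S$ for which $S/L$ is orthogonal.

Let $g:=-\eta_0$, which equals $m_0/v_0$ by (13). Then $T\xi_k=\eta_k$ for $0\le k\le N+1$. Take $z:=\xi_{N+1}$. All $I_k$ vanish, so (14) gives

$$V_{-1}=V_N=\|m_N\|^2=v_Nq_N=\kappa.$$

This is the first part of (15).

For the second part, note that $\mathcal K_N\subseteq\operatorname{span}(e_0,\dots,e_{N-1})$. For $k<N$,

$$\langle m_N,(I-S)X_k(m)\rangle=q_N\big(X_k(v)-Y_k(v)\big)=0 .$$

Thus $\langle m_N,x-Tx\rangle=\langle m_N,g\rangle=q_N$ for all $x\in\mathcal K_N$. By the Cauchy–Schwarz inequality, $\|x-Tx\|^2\ge q_N^2/\kappa=\kappa/v_N^2$. $\square$

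**Proposition 3.1.** *For admissible $\kappa$ we have $v_N=\sigma(\kappa)$.*

*Proof.* Run (12) on the map $Tx=\lambda x-1$ of $\mathbb C$, where $|\lambda|=L$. The final residual is $P(\lambda)$ for a fixed real polynomial $P$ with $\deg P\le N$ and $P(1)=1$. Minimizing the bound of Section 2 over $z$ gives

$$v_N^2|P(\lambda)|^2\le\frac{\kappa^2}{\kappa^2+|1-\lambda|^2}.$$

So $v_NP$ is feasible in (3), and $v_N\le\sigma(\kappa)$.

Conversely, let $P$ be feasible in (3) with $P(1)>0$. In Example 3.1 we have $g=(z-Tz)-(I-S)z$. Apply the Cauchy–Schwarz inequality in each coordinate of a unitary eigenbasis of $S$. This yields

$$\|P(S)g\|^2\le\|z-Tz\|^2+\kappa^2\|z\|^2=\kappa.$$

By (15), $\|P(S)g\|^2\ge P(1)^2\kappa/v_N^2$. Hence $P(1)\le v_N$. $\square$

A *deterministic method* evaluates $T$ at $N$ points and then returns a point $x$. Each of these $N+1$ points may be any function of the parameters and the previous answers. Let $\mathcal E(R,\delta)$ be the infimum, over all such methods, of the worst value of $\|x-Tx\|$. The worst case is taken over all $L$-Lipschitz maps that have a point $z$ with $\|x_0-z\|\le R$ and $\|z-Tz\|\le\delta$.

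**Theorem 3.1.** *Let $H$ be infinite-dimensional, $N\ge1$, $L,R>0$ and $\delta\ge0$. Then*

$$\mathcal E(R,\delta)=F(R,\delta):=\inf_{\kappa\ \mathrm{admissible}}\frac{\sqrt{\delta^2+\kappa^2R^2}}{\sigma(\kappa)}. \tag{16}$$

*In particular, $\mathcal E(R,0)=(1+L)R\big/\sum_{j=0}^NL^{-j}$.*

*Proof.* Theorem 2.1 gives $\mathcal E\le F$. For the converse, let $\Phi(\alpha,\beta)$ be the supremum of $\min_{x\in\mathcal K_N}\|x-Tx\|^2$. The supremum runs over all maps $Tx=Sx-g$ on finite-dimensional Euclidean spaces with $\|S\|\le L$ that have a point $z$ with $\|z\|^2\le\alpha$ and $\|z-Tz\|^2\le\beta$.

*Step 1: $\mathcal E(R,\delta)^2\ge\Phi(R^2,\delta^2)$.* Take such a map on a space $E$, and take any method. We build a linear isometry $U:E\to H$ while the method runs.

When the method announces its $k$-th point, $k\le N$, define $U$ on $\mathcal K_k\ominus\mathcal K_{k-1}$. When it announces its output, define $U$ on $E\ominus\mathcal K_N$. Each time, choose the new part of the range orthogonal to the old part and to all points announced so far.

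The $k$-th point $x$ then satisfies $U^*x\in\mathcal K_{k-1}$. Since $T\mathcal K_{k-1}\subseteq\mathcal K_k$, the answer $UTU^*x$ is determined at the time it is requested.

The map $\tilde T:=UTU^*$ is $L$-Lipschitz, and $Uz$ has the same norm and residual norm as $z$. The output $x$ satisfies $U^*x\in\mathcal K_N$ and $\|x-\tilde Tx\|\ge\|U^*x-TU^*x\|$. This proves Step 1.

*Step 2: $\Phi(R^2,\delta^2)\ge F(R,\delta)^2$ for $\delta>0$.* The function $\Phi$ is nonnegative, and it is finite because $\|g\|\le\|z-Tz\|+(1+L)\|z\|$. Scaling shows that it is positively homogeneous, and direct sums show that it is superadditive. So $\Phi$ is concave, and there are $c_1,c_2\ge0$ with

$$\Phi(\alpha,\beta)\le c_1\alpha+c_2\beta\qquad\forall\alpha,\beta\ge0,$$

with equality at the interior point $(R^2,\delta^2)$. For $\varepsilon>0$ put $\kappa^2:=(c_1+\varepsilon)/(c_2+\varepsilon)$. Then

$$\Phi(R^2,\delta^2)+\varepsilon(R^2+\delta^2)=(c_2+\varepsilon)(\delta^2+\kappa^2R^2). \tag{17}$$

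If $\kappa$ is admissible, Example 3.1 gives $c_2+\varepsilon\ge\sigma(\kappa)^{-2}$. So (17) is at least $F^2$.

Otherwise $L=1$ and $\kappa\ge2\tan\frac\pi{2n}$. A translation shows that $c_2\ge\Phi(0,1)\ge1$. Letting $\phi\uparrow\frac\pi{2n}$ in (16) shows that $\delta^2+\kappa^2R^2\ge F^2$. Again (17) is at least $F^2$, and we let $\varepsilon\to0$.

*Step 3: $\delta=0$.* All sums here run over $0\le j\le N$. Put

$$c:=\frac{L(1+L^{-n})}{\sum L^{-2j}}=\frac{1+L}{\sum L^{-j}} .$$

On $|\lambda|=L$, the polynomial $P(\lambda)=\sum(\lambda/L^2)^j$ satisfies

$$|1-\lambda||P(\lambda)|=L\,|1-(\lambda/L^2)^n|\le L(1+L^{-n}).$$

Using a multiple of $P$ in (3) and letting $\kappa\to0$ gives $F(R,0)\le cR$.

For the reverse inequality we use a cyclic shift, as in [10]. Let $Se_j=Le_{j+1}$ for $j<N$, let $Se_N=-Le_0$, and let $g=e_0$. The fixed point is $z=-\sum L^je_j/(1+L^n)$. The least squared residual on $\mathcal K_N$ is $1/\sum L^{-2j}=c^2\|z\|^2$. Thus $\Phi(R^2,0)\ge c^2R^2$, and $cR\le\mathcal E(R,0)\le F(R,0)\le cR$. $\square$

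**Example 3.2.** Let $L=1$, $N\ge2$ and $R>0$. We show that (1) is not optimal for small $\delta>0$.

On $\mathbb C$ take $Tx=\zeta x-g$ with $\zeta=e^{i\pi/n}$ and $g=\delta+R|1-\zeta|$. The point $z=-R|1-\zeta|/(1-\zeta)$ has norm $R$ and residual $\delta$. The iteration (1) gives

$$|x_N-Tx_N|=\frac gn\Big|\sum_{j=0}^N\zeta^j\Big|=\frac{2R}n+\frac{\delta}{n\sin\frac\pi{2n}} .$$

Now put $\gamma:=\sqrt{(n^2+2)/3}$ and choose $\phi^2=\delta/(2R\gamma)$ in (5). A Taylor expansion shows that (12) guarantees, for every map in the class,

$$\|x_N-Tx_N\|\le\frac{2R}n+\frac{\gamma\delta}n+O(\delta^2)\qquad(\delta\to0).$$

This is strictly smaller for small $\delta$, because for $n\ge3$

$$\frac1{\sin^{2}\frac\pi{2n}}>\frac{4n^2}{\pi^2}+\frac13>\gamma^2 .\qquad\square$$

## 4 Conclusions

The estimate (2) is the boundary case $L=1$, $\delta=0$ of a family of exact bounds that covers all Lipschitz constants and needs no fixed point. In infinite dimension, nonlinear maps in this family are no harder for deterministic methods than affine ones.

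Unlike (1), the iteration (12) needs the horizon $N$ in advance, and the best $\kappa$ depends on $\delta/R$. For $L\ne1$, its coefficients require the solution of one scalar equation, $p_N=0$. We have not determined how close a method that does not know $N$ can come to (16).

## 5 Appendix, existence of the coefficients

We prove Lemma 2.1.

*Invariants.* By (6), the quantity $p_ku_k+q_kv_k$ is constant, and so it equals $\kappa$. Inserting first the left and then the right column of (6) gives

$$\begin{aligned}
L\rho_k(v_kq_{k-1}-v_{k-1}q_k)&=L\tau_kA_{k-1}+\ell q_{k-1}v_{k-1}=\tau_kB_k+\ell q_kv_k,\\
\frac{\rho_k}{\tau_k^2}(p_{k-1}u_k-p_ku_{k-1})&=\frac{B_{k-1}}{L\tau_k}+\ell p_{k-1}u_{k-1}=\frac{A_k}{\tau_k}+\ell p_ku_k .
\end{aligned}$$

By the second equation in (7), both lines are independent of $k$. For $k=0$ they equal $L\kappa t\tau_0$ and $L\kappa t/\tau_0+\ell\kappa$, and these agree by the first equation in (7). So (8) holds as long as the $\tau_k$ are defined and positive. Moreover $C>\max(0,\ell\kappa)$.

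*Signs.* Suppose that $\tau_k,u_{k-1},p_{k-1},q_{k-1}>0$ and $v_{k-1}\ge0$. Then $v_k,q_k>0$ by (6). Suppose also that $p_k\ge0$.

If $u_k\le0$, then $A_k,B_k\le0$. This contradicts $\tau_kB_k+A_k/\tau_k=2C-\ell\kappa>0$. Hence $u_k>0$, and both $p_ku_k$ and $q_kv_k$ lie in $[0,\kappa]$. Now (8) gives $A_k,B_k>0$.

So $\tau_{k+1}$ is defined, positive and locally continuous in $t$. If $p_k=0$, then $p_{k+1}<0$ by (6).

*The case $L=1$.* Take $t=\kappa\cot n\phi$. Direct substitution shows that $\tau_k=1$, $A_k=B_k=\kappa^2\cot n\phi$, and

$$u_k=\kappa\cos((k+1)\phi),\quad v_k=\sin((k+1)\phi),\quad p_k=\frac{\sin((N-k)\phi)}{\sin n\phi},\quad q_k=\frac{\kappa\cos((N-k)\phi)}{\sin n\phi}. \tag{18}$$

All assertions of the lemma follow.

*The case $L\ne1$.* Let $\mathcal T$ be the set of all $t>0$ for which $p_0,\dots,p_N>0$. By the sign argument, $\mathcal T$ is open. It is bounded, because $\tau_0\to1$ and $p_0\to-\infty$ as $t\to\infty$.

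To see that $\mathcal T$ is nonempty, let $t\to0$. We show by induction on $k\le N$ that $p_k>0$ eventually and that $q_k/p_k\to0$. This holds for $k=-1$. Assume it for $k-1$, and put $r:=q_{k-1}/p_{k-1}$.

If $L>1$, the second invariant gives

$$\frac{Lq_{k-1}u_{k-1}}{\tau_k}\ge\frac{B_{k-1}}{L\tau_k}=C-\ell p_{k-1}u_{k-1}>|\ell|\,p_{k-1}u_{k-1},$$

so $\tau_k<Lr/|\ell|\to0$. If $L<1$, the first invariant gives

$$L\tau_kq_{k-1}u_{k-1}\ge L\tau_kA_{k-1}=C-\ell q_{k-1}v_{k-1}>\ell\,p_{k-1}u_{k-1},$$

so $\tau_k>\ell/(Lr)\to\infty$.

In both cases $\tau_k/(1+L^2\tau_k^2)\to0$. Since $1+L^2\tau_k^2-L\tau_kr\ge(1+L^2\tau_k^2)(1-r/2)$, we get $p_k>0$ eventually, and

$$\frac{q_k}{p_k}=\frac{\kappa^2\tau_k+L(1+\tau_k^2)r}{1+L^2\tau_k^2-L\tau_kr}\to0 .$$

This completes the induction.

Finally, take $t:=\sup\mathcal T$. Suppose that $p_{-1},\dots,p_{k-1}>0$ at $t$, where $k\le N$. Then $p_k$ is continuous at $t$, so $p_k\ge0$. If $p_k=0$ and $k<N$, then $p_{k+1}$ is continuous and negative at $t$. This is impossible at a limit point of $\mathcal T$.

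Hence $p_k>0$ for $k<N$, and $p_N\ge0$. Since $\mathcal T$ is open, $t\notin\mathcal T$, and therefore $p_N=0$. The remaining signs follow from the sign argument. $\square$
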